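# Imperfect Information Sharing in Decentralized Stochastic Control: Audited Finite Window Policies and Sharp Loss Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized control problems under the $K$-step periodic information sharing pattern (KSPISP), including the one-step delayed pattern (OSDISP), reduce to centralized problems because all agents hold identical copies of the shared data. We ask what is lost when each copy is altered with a small probability $p$ and its receiver is not told. Under predictor stability, sliding window policies designed for perfect sharing have a worst-case average cost loss of order $p\log(1/p)$. We show that the optimal loss is of order $p$, even when the errors are adversarial. The policy that attains this rate uses no acknowledgments and no additional bits: the agents audit each other's reported actions and resynchronize through a randomized alarm. If actions are omitted from the messages, which is harmless under perfect sharing, the loss becomes of order $\sqrt p$. If predictor stability is weakened to a bounded span condition and the errors are independent, the loss for $N$ agents is of order $p^{N/(N+1)}$. Each of these rates is matched by a lower bound.

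**Keywords:** Decentralized Stochastic Control, Information Structures, Predictor Stability, Noisy Communication

## I. Introduction and Problem Description

Much of the theory of decentralized stochastic control rests on common information. When the agents periodically exchange their measurements and actions, each can compute the same predictor and deduce how the others will act. Mrani-Zentar and Yüksel [1] showed that a finite window of the exchanged data is enough, provided that the predictor is stable.

This reasoning requires the exchange to be exact. After one undetected transmission error, two agents may follow different plans without knowing it. In this paper we determine the long-run cost of such errors.

There are $N\ge2$ agents. The state space $\mathbb X$ is standard Borel. The measurement spaces $\mathbb Y^i$ and action spaces $\mathbb U^i$ are finite, and each $\mathbb U^i$ contains two actions labelled $0$ and $1$. The system evolves as

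$$x_0\sim\mu,\qquad \mathbf y_t\sim Q(\cdot|x_t)=\prod_{i=1}^N Q^i(\cdot|x_t),\qquad x_{t+1}\sim\mathcal T(\cdot|x_t,\mathbf u_t).$$

The cost function $c$ is measurable with values in $[0,1]$. The agents know the model, may randomize privately, and minimize

$$J(\gamma)=\limsup_{T\to\infty}\frac1T\,E^\gamma\sum_{t=0}^{T-1}c(x_t,\mathbf u_t).$$

### A. Information structures

*Period* $q$ consists of the times $qK,\dots,qK+K-1$. Its *block* $d_q=(d_q^1,\dots,d_q^N)$ lists the measurements and actions of the agents at these times. Each agent always knows its own past measurements and actions and its current measurement. We compare three patterns.

1. *Perfect sharing (KSPISP).* All agents learn $d_q$ at time $(q+1)K$. The case $K=1$ is the OSDISP. We write $J^*$ for the optimal average cost and $V_k(\mu)$ for the optimal expected total cost over $k$ periods.
2. *Imperfect sharing.* At time $(q+1)K$, Agent $j$ sends the packet $d^j_q$ to every other agent. Each receiver obtains an element of the same alphabet, which may differ from $d_q^j$. Nothing else is transmitted.
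3. *Imperfect sharing of measurements.* This is pattern 2 with the actions removed from the packets.

**Definition I.1.** A *link* is a possibly randomized rule that generates the received packets from all measurements, actions and packets so far. A period is *corrupted* if at least one of its packets is altered.

A link has *rate $p$* if, under every policy, each packet is altered with probability at most $p$. It is *independent with rate $p$* if the packets carry hidden i.i.d. Bernoulli($p$) marks, each independent of everything generated before its packet is sent, and unmarked packets arrive intact.

The *loss* of a policy $\gamma$ is $J(\gamma)-J^*$.

**Remark I.2.** When $p=0$, patterns 2 and 3 have the same optimal cost, because the actions of a deterministic policy can be recomputed from the measurements. When $p>0$, coupling with a perfect link bounds the additional cost over $n$ periods by $O(n^2p)$. The issue is therefore the dependence on the horizon, and for this reason we use the average cost in place of the discounted cost of [1].

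### B. Literature Review and Contributions

Separation results for the OSDISP and the KSPISP are due to Varaiya and Walrand [2] and Ooi et al. [3]; see [4] for the general common information approach. Finite window approximations were developed for partially observed Markov decision processes in [5], and for information sharing patterns in [1], [6]. All of these works take the shared data to be exact.

Spaan et al. [7] allow messages to be delayed at random. Chauhan and Bera [8] compare the full predictor with a belief built from rate-limited messages, but that belief is still common to the agents.

The fragility of common knowledge under unreliable communication is classical [9], [10]. Mailath and Morris [11] showed that strict equilibria with bounded recall survive small private errors in the monitoring of a repeated game. The quantitative counterpart for our problem is a short consequence of the methods of [1] and gives a loss of $O(p\log(1/p))$ (Proposition III.5). We know of no better earlier bound that is uniform in the horizon.

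Our policy draws on ideas from three other areas.

- Detecting an inconsistency locally and then repairing it is a basic method of self-stabilization [12]. Reaching agreement through a common coin goes back to [13].
- In decentralized planning, Wu et al. [14] let agents communicate when they detect an inconsistent history.
- In interactive coding, a square-root loss arises from balancing checks against repeated work [15].

These methods send dedicated control messages. Here the only available signals are the control actions, each of which may also occur in normal operation.

### C. Statements of Main Results and Examples

The table gives the worst-case loss as $p\to0$. Predictor stability and bounded span are defined in Assumptions II.2 and II.4.

| Packets | Hypothesis | Policies | Loss | Upper bound | Lower bound |
|---|---|---|---|---|---|
| measurements, actions | predictor stability | all | $\Theta(p)$ | III.4 | V.1(a) |
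| measurements, actions | predictor stability | unaudited windows | $\Theta(p\log\frac1p)$ | III.5 | V.1(b) |
| measurements, actions | bounded span, independent link | all | $\Theta(p^{N/(N+1)})$ | IV.1 | V.3 |
| measurements | either hypothesis | all | $\Theta(\sqrt p)$ | IV.2 | V.2 |

(i) **Upper bounds.** Under predictor stability, each corrupted period adds a bounded amount to the expected total cost, however the errors are placed. The resulting average cost bound does not depend on $K$ or on the sizes of the spaces, and it is attained with a window of $O(\log(1/p))$ periods. Without predictor stability, the same policy with an unlimited window works as long as one agent has a correct record. This explains the dependence of the exponent on $N$.

(ii) **Lower bounds.** The examples have $K=1$ and independent links. Except in the second row, they apply to all policies, with unlimited memory. The first and last rows are attained by fixed finite models. In the two middle rows the model depends on $p$, while the constants in the hypothesis stay fixed.

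### D. Notation and Preliminaries

We write $\|\mu-\nu\|=2\sup_B|\mu(B)-\nu(B)|$. If $\varphi$ takes values in an interval of length $b$, then

$$\Big|\int\varphi\,d\mu-\int\varphi\,d\nu\Big|\le\tfrac b2\|\mu-\nu\|.\tag{1}$$

Let $\mathcal T_{\mathbf u}=\mathcal T(\cdot|\cdot,\mathbf u)$. The Dobrushin coefficient of a kernel $P$ is the largest $\delta(P)\le1$ such that $\|\mu P-\nu P\|\le(1-\delta(P))\|\mu-\nu\|$ for all $\mu,\nu$. Put $\delta(\mathcal T)=\min_{\mathbf u}\delta(\mathcal T_{\mathbf u})$.

One step of the predictor conditions $\pi$ on $\mathbf y$ and then applies $\mathcal T_{\mathbf u}$. If $\mathbf y$ has probability zero under $\pi$, the conditioning is skipped. We write $G(\pi,d_{[s,q-1]})$ for the result of these steps along the blocks $d_s,\dots,d_{q-1}$. An empty list leaves $\pi$ unchanged.

## II. Supporting Results: Centralized Reduction, Regret, and Predictor Stability

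### A. Centralized reduction and regret

A *prescription* $a=(a^1,\dots,a^N)$ specifies each agent's actions in one period as causal functions of that agent's measurements in the period. There are finitely many prescriptions. A block *conforms* to $a$ if its actions are those that $a$ assigns to its measurements.

Let $P^{\pi,a}$ be the law of a period that starts from $\pi$ and uses $a$. By the centralized reduction [3], [1, Section II-B], we have $V_0=0$ and $V_k(\pi)=\min_aV_k(\pi,a)$, where

$$V_k(\pi,a)=E^{\pi,a}\Big[\sum_{t=0}^{K-1}c(x_t,\mathbf u_t)+V_{k-1}(G(\pi,d_0))\Big].\tag{2}$$

Let $a_k(\pi)$ be the first minimizer in a fixed ordering, and define

$$\Delta_k(\pi,a)=V_k(\pi,a)-V_k(\pi),\qquad m_k=\inf_\pi V_k(\pi),\qquad H_k=\sup_\pi V_k(\pi)-m_k.$$

Under imperfect sharing, let $\mathcal F_q$ be generated by the measurements, actions, received packets and coin tosses of periods $0,\dots,q-1$. The agents and the link see the state only through the measurements. Hence $\pi_q=G(\mu,d_{[0,q-1]})$ is the conditional law of $x_{qK}$ given $\mathcal F_q$, although no agent need know it. Given $\mathcal F_q$ and the coins of period $q$, the agents' behavior in that period is a prescription, denoted by $b_q$.

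**Lemma II.1.** *Suppose $H_k\le H$ for all $k$, and let $B=K+H$.*

*(a) We have $0\le\Delta_k\le B$, and for all prescriptions $a,b$,*
$$\Delta_k(\pi,b)\le\Delta_k(\pi,a)+B\,P^{\pi,b}(d_0\text{ does not conform to }a).$$

*(b) For every policy and every link,*
$$E\sum_{t=0}^{nK-1}c(x_t,\mathbf u_t)=V_n(\mu)+E\sum_{q=0}^{n-1}\Delta_{n-q}(\pi_q,b_q).$$

*(c) We have $m_n\le nKJ^*$. Hence $V_n(\pi)\le nKJ^*+H$ for every $\pi$.*

**Proof.** The bracket in (2) lies in $[m_{k-1},m_{k-1}+B]$. If $a$ and $b$ are run with the same noise, their trajectories coincide whenever the block produced by $b$ conforms to $a$. This proves (a).

Given $\mathcal F_q$ and $b_q$, the cost of period $q$ plus $V_{n-q-1}(\pi_{q+1})$ has mean $V_{n-q}(\pi_q)+\Delta_{n-q}(\pi_q,b_q)$. Summing over $q$ proves (b).

Under perfect sharing, any $n$ consecutive periods have conditional expected cost at least $m_n$. Thus $J^*\ge m_n/(nK)$, which proves (c). ∎

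### B. Predictor stability and bounded span

**Assumption II.2 (Predictor stability).** There are $\delta>0$, $C_0\ge1$ and $\alpha\in(0,1)$ such that $\delta(\mathcal T)\ge\delta$ and

$$E^\mu\big\|G(\mu,d_{[0,q-1]})-G(\nu,d_{[0,q-1]})\big\|\le C_0\alpha^q\|\mu-\nu\|.\tag{3}$$

This is required for all $\mu,\nu,q$, and for every possibly randomized rule that selects $\mathbf u_t$ from $(\mathbf y_{[0,t]},\mathbf u_{[0,t-1]})$.

**Remark II.3.** The Dobrushin condition of [1, Section III-B] and [16],
$$\rho:=(2-\delta(Q))(1-\delta(\mathcal T))<1,$$
implies Assumption II.2 with $C_0=1$ and any $\alpha\in(0,1)$ with $\alpha\ge\rho^K$.

No absolute continuity is needed for this. Let $\mu_y=Q(y|\cdot)\mu$, and define $\nu_y$ in the same way. The distance between the two posteriors, multiplied by $\mu_y(\mathbb X)$, is at most $\|\mu_y-\nu_y\|+|\mu_y(\mathbb X)-\nu_y(\mathbb X)|$. This also holds when $\nu_y=0$. The sum over $y$ is at most $(2-\delta(Q))\|\mu-\nu\|$, and the transition contributes the factor $1-\delta(\mathcal T)$.

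**Assumption II.4 (Bounded span).** The space $\mathbb X$ is finite and $H:=\sup_kH_k<\infty$.

For example, a finite model has bounded span if some joint action resets the state to a fixed distribution. Its predictor need not be stable.

Let $\gamma^{k,\nu}$ be the $k$-period policy for perfect sharing that uses $a_{k-q}(G(\nu,d_{[0,q-1]}))$ in period $q$. It is optimal for the prior $\nu$. Let $W_k(\mu,\nu)$ be its expected cost when the true prior is $\mu$.

**Lemma II.5.** *(a) Under Assumption II.2 there is a constant $C_1=C_1(\delta,C_0,\alpha)$ such that, for all $k,\mu,\nu$,*
$$H_k\le C_1K,\qquad W_k(\mu,\nu)\le V_k(\nu)+C_1K\|\mu-\nu\|,\qquad \Delta_k(\mu,a_k(\nu))\le2C_1K\|\mu-\nu\|.$$

*(b) Under Assumption II.4, if $\nu$ is uniform, then $W_k(\mu,\nu)\le m_k+|\mathbb X|H$ for all $k,\mu$.*

The proof is in the Appendix. Related bounds for centralized problems, under a contraction condition on the filter kernel, appear in [17].

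## III. Audited Finite Window Policies and Linear Loss under Predictor Stability

### A. The audited policy

Fix a horizon of $n$ periods, a prior $\nu$ and a window length $M\in\mathbb N\cup\{\infty\}$. Set $\ell=\lceil\log_2N\rceil+2$. Period $q$ is an *exit period* if $\ell$ divides $q+1$. At the end of a period, each agent forms its *received block* from its own data and the packets it has received.

**Definition III.1 (Audited policy).** Each agent is in *normal* or *alarm* mode. A normal agent keeps a *view*, which is a list of at most $M$ blocks. Initially all agents are normal and all views are empty. In period $q$, Agent $i$ acts as follows.

- **Normal mode.** It computes $\hat\pi^i_q=G(\nu,\text{view})$ and applies its own component of $a_{n-q}(\hat\pi_q^i)$. If the received block conforms to $a_{n-q}(\hat\pi_q^i)$, it appends that block to its view and retains the last $M$ blocks. Otherwise it enters alarm mode.
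- **Alarm mode.** It plays $0$ at the first $K-1$ times of the period and a fresh fair bit at the last time. It *restarts* if $q$ is an exit period and the number of last actions equal to $1$ in its received block is even. To restart is to become normal with an empty view. Otherwise it stays in alarm mode.

For the average cost problem, the policy is repeated in *rounds* of $n$ periods. Every agent restarts at the beginning of each round.

The random bit has two purposes. It contradicts the expectation of any normal agent with probability at least $1/2$, whatever that agent's view may be. It also makes the parity of the last actions a common fair coin. Some agents may restart while others have noticed nothing, and the analysis allows for this.

### B. The number of alarms

Let $Z$ be the number of corrupted periods among $0,\dots,n-1$. Let $A$ be the number of $q\in\{0,\dots,n\}$ such that some agent begins period $q$ in alarm mode.

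**Lemma III.2.** *For every model and every link, $E[A]\le16\ell\,E[Z]$.*

**Proof.** Call the team *synchronized* if all agents are normal and their views are equal. A synchronized team remains synchronized through an uncorrupted period.

*Step 1.* Suppose that Agent $j$ is in alarm mode in period $\tau$, that $\tau+2\ell\le n$, and that all packets from period $\tau$ onward arrive intact. We claim that, given $\mathcal F_\tau$, the team is synchronized by period $\tau+2\ell$ with probability at least $1/8$.

Let $q_1$ be the first exit period with $q_1\ge\tau$, and let $q_2=q_1+\ell$. Then $q_2<\tau+2\ell$. While $j$ is in alarm mode, its last action in a period is independent of the past and of the other entries of the block. We use this three times.

1. With probability $1/2$ the parity in period $q_1$ is odd. Then $j$ remains in alarm mode through period $q_2$.
2. No agent can restart in the $\ell-1$ periods strictly between $q_1$ and $q_2$. In each of them, any normal agent finds a nonconforming block with conditional probability at least $1/2$. Thus all agents are in alarm mode in period $q_2$ with conditional probability at least $1-(N-1)2^{-(\ell-1)}\ge1/2$.
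3. With conditional probability $1/2$ the parity in period $q_2$ is even. Then all agents restart together.

This proves the claim.

*Step 2.* Now consider the actual link. Let $\tau_1$ be the first period with an agent in alarm mode. Let $\tau_{k+1}$ be the first such period that is at least $\tau_k+2\ell$. Call the $\tau_k\le n$ *attempts*, and let $R$ be their number. Then $A\le2\ell R$.

An attempt $\tau_k$ *succeeds* if it is the last attempt or if $[\tau_k,\tau_{k+1})$ contains a corrupted period. If $\tau_k+2\ell>n$, it succeeds. Otherwise, couple the actual evolution after $\tau_k$ with the error-free evolution of Step 1. The two agree until a packet is altered. If the error-free evolution synchronizes by period $\tau_k+2\ell$, then $\tau_{k+1}$ can exist only if a corrupted period precedes it in $[\tau_k,\tau_{k+1})$. Each attempt therefore succeeds with conditional probability at least $1/8$.

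The number of successes is at most $Z$. To see this, charge each success other than the last attempt to a corrupted period in $[\tau_k,\tau_{k+1})$. Charge the last attempt to a corrupted period before $\tau_1$, which exists because the team starts synchronized. Thus $E[R]\le8E[Z]$. ∎

The next lemma reduces the regret of the team to the regret of one agent's plan.

**Lemma III.3.** *Suppose $H_k\le H$ for all $k$, and let $B=K+H$. Let $\mathcal N_q$ be the event that all agents are normal in period $q$. For any $\mathcal F_q$-measurable choice of agents $i_q$,*

$$E\sum_{q<n}\Delta_{n-q}(\pi_q,b_q)\le B(32\ell+1)E[Z]+E\sum_{q<n}\mathbf 1_{\mathcal N_q}\Delta_{n-q}\big(\pi_q,a_{n-q}(\hat\pi_q^{i_q})\big).$$

**Proof.** The periods outside $\mathcal N_q$ contribute at most $B\,E[A]$. On $\mathcal N_q$, the prescription $b_q$ is $\mathcal F_q$-measurable, and we apply Lemma II.1(a) with $a=a_{n-q}(\hat\pi_q^{i_q})$. If $d_q$ does not conform to $a$, then either period $q$ is corrupted or Agent $i_q$ begins period $q+1$ in alarm mode. The additional terms therefore sum to at most $B\,E[A+Z]$. Lemma III.2 completes the proof. ∎

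### C. Linear loss

**Theorem III.4.** *Under Assumption II.2 there is a constant $C=C(\delta,C_0,\alpha)$ such that, for all $n,M,\mu,\nu$ and every link, the audited policy satisfies*

$$E\sum_{t=0}^{nK-1}c(x_t,\mathbf u_t)\le V_n(\mu)+CK\log(2N)\big(1+E[Z]+n\alpha^M\big).\tag{4}$$

*With $n=\lceil1/p\rceil$ and $M=\lceil\log(1/p)/\log(1/\alpha)\rceil$, its loss under every link of rate $p\in(0,1)$ is at most $C'N^2\log(2N)\,p$, where $C'=C'(\delta,C_0,\alpha)$.*

**Proof.** Take $i_q=1$ in Lemma III.3. By Lemmas II.1(b) and II.5(a), it remains to bound

$$S=E\sum_{q<n}\mathbf 1_{\mathcal N_q}\|\pi_q-\hat\pi^1_q\|.$$

Call $s$ *fresh* if Agent 1 is normal in period $s$ and at least one of the following holds: $s=0$, Agent 1 was in alarm mode in period $s-1$, or period $s-1$ was corrupted. This event belongs to $\mathcal F_s$, and there are at most $1+A+Z$ fresh indices.

On $\mathcal N_q$, let $s\le q$ be the last fresh index. Since period $s$, Agent 1 has appended the true blocks $d_s,\dots,d_{q-1}$ to its view. There are two cases.

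- If $q-s\ge M$, then $\hat\pi_q^1=G(\nu,d_{[q-M,q-1]})$.
- If $q-s<M$, then $\hat\pi_q^1=G(\nu_{s,q},d_{[s,q-1]})$. Here $\nu_{s,q}$ is computed from $\nu$ and the last $M-(q-s)$ blocks of the view held in period $s$, or from all of them if there are fewer. It is $\mathcal F_s$-measurable.

Consequently,

$$\begin{aligned}\mathbf 1_{\mathcal N_q}\|\pi_q-\hat\pi_q^1\|\le{}&\mathbf 1_{\{q\ge M\}}\big\|\pi_q-G(\nu,d_{[q-M,q-1]})\big\|\\&+\sum_{s:\,0\le q-s<M}\mathbf 1_{\{s\text{ fresh}\}}\big\|\pi_q-G(\nu_{s,q},d_{[s,q-1]})\big\|.\end{aligned}$$

The agents and the link together form a randomized rule of the kind allowed in (3). Apply (3) given $\mathcal F_{q-M}$ to the first term, and given $\mathcal F_s$ to the others. This yields

$$S\le2C_0\Big(n\alpha^M+\frac{1+E[A]+E[Z]}{1-\alpha}\Big).$$

Lemma III.2 now gives (4).

For the average cost, apply (4) to each round, conditionally on the past. Then use Lemma II.1(c) and $E[Z]\le N^2np$, and divide by $nK$. ∎

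### D. Window policies without an audit

In an *unaudited window policy*, each agent computes $G(\nu,\cdot)$ on its last $M$ received blocks. It then applies its component of an optimal prescription for that predictor. The prescription is selected as a function of the predictor and the time, and may be optimal for any horizon or discount factor. These are certainty equivalent versions of the window policies of [1]. The case $M=\infty$ is the usual separated policy.

**Proposition III.5.** *Under Assumption II.2, a suitable unaudited window policy has loss $O(p\log(1/p))$ under every link of rate $p$.*

**Proof.** Take $n$ and $M$ as in Theorem III.4, and use the selector $a_{n-q}$ in period $q$ of each round. If none of the last $M$ periods is corrupted, all agents compute the predictor from the true window. By Lemmas II.1(a) and II.5(a) and by (3), the expected regret of each period after the first $M$ is at most $BN^2Mp+4C_0C_1K\alpha^M$. Lemma II.1(b),(c) bounds the loss by $O(Mp+\alpha^M+1/n)$. ∎

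An error can remain in the window for $M$ periods and cause a miscoordination in each of them. The audit stops this after a bounded expected number of miscoordinations.

## IV. Loss Rates without Predictor Stability or without Shared Actions

### A. Models with bounded span

Without predictor stability, an incorrect view need not correct itself. However, a single agent with a correct record can audit the whole team.

**Theorem IV.1.** *Under Assumption II.4, take $\nu$ uniform, $M=\infty$ and $n=\lceil p^{-N/(N+1)}\rceil$. Under every independent link of rate $p$, the audited policy has loss at most $Cp^{N/(N+1)}$, where $C=C(N,K,|\mathbb X|,H)$.*

**Proof.** Consider one round. An agent is *clean* in period $q$ if every packet it has received in the round so far was intact. Different agents receive disjoint sets of packets, so

$$P(\text{no agent is clean in period }q)\le((N-1)np)^N.\tag{5}$$

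In Lemma III.3, let $i_q$ be the clean agent of smallest index if there is one, and let $i_q=1$ otherwise.

For $s\le q<n$, put $a_{s,q}=a_{n-q}(G(\nu,d_{[s,q-1]}))$. Let $\mathcal C_{s,q}$ be the event that $d_r$ conforms to $a_{s,r}$ for every $r$ with $s\le r<q$. We claim that

$$E\Big[\sum_{q=s}^{n-1}\mathbf 1_{\mathcal C_{s,q}}\Delta_{n-q}(\pi_q,a_{s,q})\,\Big|\,\mathcal F_s\Big]\le|\mathbb X|H.\tag{6}$$

Given $\mathcal F_s$, the probability of a particular sequence $d_{[s,q-1]}$ is a product of two factors. One is the likelihood of its measurements given its actions, under the prior $\pi_s$. The other comes from the action rule and lies in $[0,1]$. For a sequence in $\mathcal C_{s,q}$, the second factor equals $1$ under the policy $\gamma^{n-s,\nu}$.

Both $\pi_q$ and $a_{s,q}$ are determined by $\pi_s$ and the sequence, and regrets are nonnegative. The left side of (6) is therefore at most the expected total regret of $\gamma^{n-s,\nu}$ under the prior $\pi_s$. By Lemma II.1(b), this regret equals $W_{n-s}(\pi_s,\nu)-V_{n-s}(\pi_s)$. Lemma II.5(b) gives (6).

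Let $\mathcal S$ consist of $0$ and the periods that immediately follow a restart by some agent. Then $\{s\in\mathcal S\}\in\mathcal F_s$ and $|\mathcal S|\le1+A$.

Suppose that Agent $i_q$ is clean and normal, and that its current view was begun in period $s\in\mathcal S$. Its prescription is then $a_{s,q}$. The event $\mathcal C_{s,q}$ holds, since the agent has checked the true blocks and raised no alarm. By (5) and (6), the last term in Lemma III.3 is at most

$$Bn((N-1)np)^N+|\mathbb X|H(1+E[A]).$$

Now use Lemma III.2, Lemma II.1(b),(c) and $E[Z]\le N^2np$. The loss is $O(1/n+p+(np)^N)$, and the choice of $n$ gives the result. ∎

### B. Sharing measurements only

**Theorem IV.2.** *Under Assumption II.2 or Assumption II.4, there is a policy that uses only the shared measurements and has loss $O(\sqrt p)$ under every link of rate $p$.*

**Proof.** Run $\gamma^{n,\nu}$ in rounds of $n$ periods, taking $\nu$ uniform under Assumption II.4. Each agent recomputes the others' actions from the measurements it receives. By Lemmas II.5 and II.1(c), $W_n(\mu,\nu)\le nKJ^*+C$ for all $n$ and $\mu$.

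A round coincides with its error-free version unless it contains a corrupted period. This has probability at most $N^2np$. The loss is thus at most $C/(nK)+N^2np$, and we take $n=\lceil p^{-1/2}\rceil$. ∎

## V. Examples and Matching Lower Bounds

Throughout this section $K=1$, and $\oplus$ denotes addition modulo two. Examples I and II have two agents with binary actions. Their proofs are unchanged if one adds agents with constant measurements whose actions enter neither $\mathcal T$ nor $c$.

### A. Example I: the linear rate and the logarithmic factor

Fix $L\ge1$. The state is $x_t=(z_t,r_t)$, where the $z_t$ are i.i.d. fair bits and $r_t$ is a binary word of length at most $L$. The word $r_0$ is empty. With probability $3/4$, $r_{t+1}$ is empty. Otherwise it is obtained by appending $z_t$ to $r_t$ and keeping at most the last $L$ letters.

Agent 1 measures $z_t$, and Agent 2 has a constant measurement. The cost is

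$$c=\tfrac12\mathbf 1_{\{u^1\ne u^2\}}+\tfrac12\mathbf 1_{\{|r|=L,\ u^1\ne\text{parity of }r\}}.$$

For $t\ge L$, the event $|r_t|=L$ has probability $4^{-L}$ and is independent of the bits. On this event, $r_t=z_{[t-L,t-1]}$. Under perfect sharing both agents can play the parity of the last $L$ bits, so $J^*=0$. Since $\delta(\mathcal T)\ge3/4$, Assumption II.2 holds with $(\delta,C_0,\alpha)=(3/4,1,1/2)$ for every $L$.

**Theorem V.1.** *(a) Let $L=1$, and let the link replace each packet of Agent 1 by a fixed packet, independently with probability $p$. Then every policy has loss at least $p/16$.*

*(b) Let $p$ be small and $L=\lfloor\log_4p^{-1/2}\rfloor$. Let the link flip the bit $z_t$ in each packet of Agent 1, independently with probability $p$. Then every unaudited window policy, with any $M\le\infty$ and any prior $\nu$ of full support, has loss $\Omega(p\log(1/p))$.*

**Proof.** (a) The cost is at least $1/2$ when $|r_t|=1$ and $u^2_t\ne z_{t-1}$. Given that the latest packet was replaced, $u_t^2$ is independent of $z_{t-1}$. Hence $E[c_t]\ge\frac12\cdot\frac14\cdot p\cdot\frac12$.

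(b) The state and measurements do not depend on the actions. An optimal prescription therefore minimizes the current expected cost, and the computed predictors do not depend on past actions.

If $M<L$, then $u_t^1$ is a function of $t$ and $z_{[t-M,t]}$. It is independent of the parity of $z_{[t-L,t-1]}$, so the loss is at least $4^{-L}/4\ge\sqrt p/4$.

If $M\ge L$, the only optimal prescription makes both agents play the parity of the last $L$ bits in the window. Each agent applies it to its own copy. Since $Lp\le1/2$, the two actions differ with probability $\frac12(1-(1-2p)^L)\ge Lp/2$. The loss is at least $Lp/4$. ∎

### B. Example II: the value of sharing actions

The state is $x_t=(z_t,w_t)$, where the $z_t$ are i.i.d. fair bits and $w_0=\emptyset$. With probability $3/4$, $w_{t+1}=\emptyset$. Otherwise $w_{t+1}=u_t^1\oplus z_t$. Agent 1 measures $z_t$, and Agent 2 has a constant measurement. The cost is $1$ if $w_t\ne\emptyset$ and at least one action differs from $w_t$, and it is $0$ otherwise.

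Under perfect sharing both agents can play $z_0\oplus\dots\oplus z_{t-1}$, so $J^*=0$. Again $\delta(\mathcal T)\ge3/4$. In fact, the predictor at time $t+1$ is determined by $(z_t,u^1_t)$. When actions are shared, Theorem III.4 gives a loss of $O(p)$.

**Theorem V.2.** *Suppose that only measurements are shared, and that the link flips each $z_t$ independently with probability $p\le1/4$. Then every policy has loss at least $\sqrt p/48$.*

**Proof.** We prove an inequality that is linear in the expected costs, so we may fix the agents' private randomization. Then $u^1_t=g_t(z_{[0,t]})$, and $u^2_t$ is a function of the received bits $z_s\oplus e_s$, $s<t$, where $e_s$ indicates a flip.

Say that Agent 1 *deviates* at time $t$ if $u^1_t\ne u^1_{t-1}\oplus z_{t-1}$, and let $v_t$ be the probability of this. The event $w_t\neq\emptyset$ is independent of the bits and the actions. Hence

$$4E[c_t]\ge\max\{v_t,\ P(u^1_t\ne u^2_t)\}.\tag{7}$$

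Let $n=\lfloor p^{-1/2}\rfloor$, so that $np\le1/2$. Fix $t>n$ and put $I=\{t-n,\dots,t-1\}$. For a bit sequence $z$, let $z^{s}$ denote $z$ with coordinate $s$ flipped. Let $\kappa(z)$ be the number of $s\in I$ with $g_t(z^s)\ne g_t(z)$.

Suppose that Agent 1 does not deviate at any of the times $t-n,\dots,t$, under either $z$ or $z^s$. Its action at time $t-n-1$ is the same under both sequences, so $g_t(z^s)\ne g_t(z)$. Both sequences are uniformly distributed, and a union bound gives

$$E[\kappa(z)]\ge n\Big(1-2\sum_{s=t-n}^tv_s\Big).\tag{8}$$

Let $\tilde z$ be obtained from $z$ by applying the flips $e_s$ for $s\in I$. It is uniform and independent of $e$. Condition on $\tilde z$ and on the flips outside $I$. This fixes $u_t^2$, and there are two cases.

- If $u_t^2\ne g_t(\tilde z)$, the agents disagree whenever $I$ contains no flip. This has probability at least $1/2\ge p\kappa(\tilde z)/2$.
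- If $u_t^2=g_t(\tilde z)$, they disagree whenever the only flip in $I$ is at an index counted by $\kappa(\tilde z)$. This has probability $\kappa(\tilde z)p(1-p)^{n-1}\ge p\kappa(\tilde z)/2$.

Thus $P(u^1_t\ne u_t^2)\ge\frac p2E[\kappa(z)]$. Together with (7) and (8), this gives

$$4E[c_t]+4np\sum_{s=t-n}^tE[c_s]\ge\frac{np}2.$$

Average over $t$. Since $n(n+1)p\le2$ and $np\ge\sqrt p/2$, we obtain $12J(\gamma)\ge\sqrt p/4$. ∎

### C. Example III: the exponent $N/(N+1)$

Fix $N\ge2$ and $n\ge2$. The state is $(z_t^1,\dots,z_t^N,f_t,\sigma_t,D_t)\in\{0,1\}^{N+3}$, with $\sigma_0=D_0=0$. The $z_t^i$ are fair bits and $P(f_t=1)=1/n$, all independently. We call $f_t=1$ a *query*. Agent $i$ measures $(z_t^i,f_t)$ and has the actions $\{0,1,\mathsf R\}$.

The cost $c_t$ is $0$ if $D_t=0$ and every agent plays $f_t\sigma_t$. Otherwise it is $1$. If some agent plays $\mathsf R$, then $\sigma_{t+1}=D_{t+1}=0$. If no agent does, then

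$$\sigma_{t+1}=\sigma_t\oplus z_t^1\oplus\dots\oplus z_t^N,\qquad D_{t+1}=c_t.$$

A wrong action thus causes hidden damage that lasts until a reset. Under perfect sharing the team can reset once and then track $\sigma_t$ exactly. Hence $J^*=0$, and Assumption II.4 holds with $H\le1$ for every $n$.

**Theorem V.3.** *Let the link flip the bit $z^j_t$ in each packet independently with probability $p$, and leave the other entries intact. Let $n=\lceil p^{-N/(N+1)}\rceil$, and suppose that $p$ is small enough that $3nN^2p\le1/2$. Then every policy has loss at least $p^{N/(N+1)}/(144N)$.*

**Proof.** Consider a stretch of $3n$ consecutive times. Condition on the past, on the initial values of $(\sigma,D)$ in the stretch, and on all private randomization. We show that the expected cost of the stretch is at least $1/(24N)$. This suffices, since $n\le2p^{-N/(N+1)}$.

Let $(z,f)$ denote the bits and queries of the stretch. Call $(z,f)$ *good* if the stretch has zero cost when it is run on $(z,f)$ without flips. The flips are independent of $(z,f)$, and with probability at least $1/2$ there are none. If $P((z,f)\text{ is not good})\ge1/(12N)$, the claim follows. Assume from now on that this probability is smaller.

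Let $\mathcal E$ be the event that there is no query in the first $n$ times and at least one in the next $n$. Since $(1-1/n)^n\in[1/4,1/e]$, we have $P(\mathcal E)\ge1/6$.

Consider the flip patterns in which each agent receives exactly one flipped bit, and all of these bits belong to the first $n$ times. There are at least $n^N$ such patterns, each of probability at least $p^N/2$. Fix one of them.

Let $z^{(i)}$ be $z$ with the flip received by Agent $i$ applied. Each pair $(z^{(i)},f)$ has the same law as $(z,f)$. So with probability at least $1/6-N/(12N)=1/12$, the event $\mathcal E$ occurs and all $N$ of these pairs are good. We work on this event.

Let $\bar\sigma_t$ be the parity generated by the true bits $z$ in the absence of resets. In the error-free run on $(z^{(i)},f)$, every agent plays $0$ during the first $n$ times and $f_t(\bar\sigma_t\oplus1)$ afterwards. This action sequence is the same for every $i$.

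The actual run also follows this sequence. Indeed, suppose that it has done so before time $t$. Then Agent $i$ has exactly the information that it has in the error-free run on $(z^{(i)},f)$, so it takes the same action at time $t$.

It follows that all agents give the wrong answer at the first query, and that no agent resets during the stretch. The stretch then costs at least $n$. Summing over the patterns, its expected cost is at least

$$n^N\cdot\frac{p^N}2\cdot\frac1{12}\cdot n\ge\frac1{24}.\qquad∎$$

**Remark V.4.** Neither hypothesis of Theorem IV.1 can be dropped.

(i) Suppose that at each time, with probability $p$, the link flips one incoming bit at every agent simultaneously. The proof above then applies with $n$ patterns, each of probability at least $p/2$. Taking $n=\lceil p^{-1/2}\rceil$ gives a loss of $\Omega(\sqrt p)$, which matches Theorem IV.2.

(ii) Fix $n$ and delete the action $\mathsf R$. We still have $J^*=0$. For every sufficiently small $p>0$, the proof above shows that each stretch incurs a cost with conditional probability bounded away from zero. The damage is now permanent, so every policy has $J(\gamma)=1$. Without bounded span, the optimal cost can therefore be discontinuous at $p=0$.

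## VI. Conclusion

Under predictor stability, rare undetected errors in the shared data cost only a constant each. The shared actions make this possible: they are redundant under perfect sharing, but they let the agents check one another. The loss is of order $p$ with shared actions and of order $\sqrt p$ without them. With shared actions, independent errors and only a bounded span, it is of order $p^{N/(N+1)}$.

We have assumed a known model and finite measurement and action spaces. We have not determined whether one fixed finite model attains the exponent $N/(N+1)$ for all small $p$.

## VII. Appendix

### A. Proof of Lemma II.5

(a) Run $\gamma^{k,\nu}$ under the prior $\mu$. Put $\mu_q=G(\mu,d_{[0,q-1]})$ and $\nu_q=G(\nu,d_{[0,q-1]})$. Suppose that $H_j\le H$ for $j<k$.

The cost of period $q$ plus $V_{k-q-1}(\nu_{q+1})$ lies in an interval of length $K+H$. Given the past, its mean would be $V_{k-q}(\nu_q)$ if $x_{qK}$ had law $\nu_q$. The actual conditional law is $\mu_q$. Apply (1) and (3), and sum over $q=L,\dots,k-1$. For $0\le L\le k$ this gives

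$$W_k(\mu,\nu)\le LK+E^\mu V_{k-L}(\nu_L)+(K+H)\frac{C_0\alpha^L}{1-\alpha}\|\mu-\nu\|.\tag{9}$$

Choose $L$ with $2C_0\alpha^L/(1-\alpha)\le\delta/2$, and set $H=2(L+2)K/\delta$. We prove $H_k\le H$ by induction. For $k\le L+1$, this follows from $H_k\le kK$.

Let $k\ge L+2$ and $\varepsilon>0$. Every value of $G(\cdot,d_0)$ has the form $\pi\mathcal T_{\mathbf u}$. By (2), there is therefore a measure $\nu=\pi\mathcal T_{\mathbf u}$ with $V_{k-1}(\nu)\le m_k+\varepsilon$.

From an arbitrary prior, play this $\mathbf u$ throughout one period and then run $\gamma^{k-1,\nu}$. The law of $x_K$ has the form $\mu=\pi'\mathcal T_{\mathbf u}$, so $\|\mu-\nu\|\le2(1-\delta)$. By (1), the induction hypothesis and the optimality of $\gamma^{k-1,\nu}$ for $\nu$,

$$E^\mu V_{k-1-L}(\nu_L)\le E^\nu V_{k-1-L}(\nu_L)+(1-\delta)H\le m_k+\varepsilon+(1-\delta)H.$$

Use (9) with horizon $k-1$, add $K$ for the first period, and let $\varepsilon\to0$. We obtain

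$$H_k\le(L+1)K+(1-\delta)H+\tfrac\delta2(K+H)\le(L+2)K+(1-\tfrac\delta2)H=H.$$

This proves the first assertion. The second is (9) with $L=0$, for $C_1=(1+H/K)C_0/(1-\alpha)$. Since $V_k(\nu)\le W_k(\nu,\mu)$, the second assertion also gives $V_k(\nu)\le V_k(\mu)+C_1K\|\mu-\nu\|$. The third now follows from $V_k(\mu,a_k(\nu))\le W_k(\mu,\nu)$.

(b) Let $w(x)$ be the expected cost of $\gamma^{k,\nu}$ from the state $x$. The numbers $w(x)-m_k$ are nonnegative, and their uniform average is $V_k(\nu)-m_k\le H$. Each of them is therefore at most $|\mathbb X|H$. Averaging with respect to $\mu$ completes the proof. ∎

## References

[1] O. Mrani-Zentar and S. Yüksel, "Approximations and learning for decentralized stochastic control and near optimal finite window policies," arXiv:2605.00160, 2026.

[2] P. Varaiya and J. Walrand, "On delayed sharing patterns," *IEEE Trans. Automat. Control*, vol. 23, 1978.

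[3] J. M. Ooi, S. M. Verbout, J. T. Ludwig, and G. W. Wornell, "A separation theorem for periodic sharing information patterns in decentralized control," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[4] A. Nayyar, A. Mahajan, and D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[5] A. D. Kara and S. Yüksel, "Near optimality of finite memory feedback policies in partially observed Markov decision processes," *J. Mach. Learn. Res.*, vol. 23, 2022.

[6] X. Liu and K. Zhang, "Partially observable multi-agent reinforcement learning with information sharing," arXiv:2308.08705.

[7] M. T. J. Spaan, F. A. Oliehoek, and N. Vlassis, "Multiagent planning under uncertainty with stochastic communication delays," in *Proc. ICAPS*, 2008.

[8] M. Chauhan and A. Bera, "Emergence, not bandwidth: Physical coupling and the limits of learned multi-agent communication," arXiv:2609.34373, 2026.

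[9] A. Rubinstein, "The electronic mail game: Strategic behavior under 'almost common knowledge'," *Amer. Econ. Rev.*, vol. 79, 1989.

[10] J. Y. Halpern and Y. Moses, "Knowledge and common knowledge in a distributed environment," *J. ACM*, vol. 37, 1990.

[11] G. J. Mailath and S. Morris, "Repeated games with almost-public monitoring," *J. Econ. Theory*, vol. 102, 2002.

[12] B. Awerbuch, B. Patt-Shamir, and G. Varghese, "Self-stabilization by local checking and correction," in *Proc. FOCS*, 1991.

[13] M. O. Rabin, "Randomized Byzantine generals," in *Proc. FOCS*, 1983.

[14] F. Wu, S. Zilberstein, and X. Chen, "Online planning for multi-agent systems with bounded communication," *Artificial Intelligence*, vol. 175, 2011.

[15] B. Haeupler, "Interactive channel capacity revisited," in *Proc. FOCS*, 2014.

[16] C. McDonald and S. Yüksel, "Exponential filter stability via Dobrushin's coefficient," *Electron. Commun. Probab.*, vol. 25, 2020.

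[17] Y. E. Demirci, A. D. Kara, and S. Yüksel, "Average cost optimality of partially observed MDPs: Contraction of non-linear filters, optimal solutions and approximations," arXiv:2312.14111.
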